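# Multiscale Detection of Mixing in High Dimensions, with Applications

Claude

*Autonomous unpublished manuscript*

**Abstract**

We determine, up to a power of $\log d$ in the exponent, how many observations are needed to detect a mixture of arbitrary log-concave densities on $\mathbb R^d$. Suppose that the weights are at least $d^{-2}$, and that any two components have Hellinger affinity at most $e^{-\Delta}$ after Gaussian noise of $d^{-2}$ standard deviations is added. Let $d\to\infty$ and $C\log d\le\Delta\le cd/\log d$. Then no test has nontrivial power against all such mixtures with $\exp(cd/\Delta)$ observations, while $\exp(C(d/\Delta)\log^{7/2}d)$ observations suffice. The test keeps its level in finite samples under every log-concave density and does not use $\Delta$. It also counts and clusters the components. The same bounds hold, without the noise, for discriminating between two log-concave populations from labeled data. The main step is a quantitative form of the separation theorem for convex sets, obtained by smoothing a Brenier map at various scales. The procedures are not computationally efficient.

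*AMS 2020 subject classifications.* Primary 62G10; secondary 62H30, 52A23.

*Key words and phrases.* Multiscale analysis, mixture, log-concave, minimax, adaptive, Brenier map, partial containment.

## 1 Introduction and overview

Consider $n$ iid observations from
$$P=\sum_{i=1}^m p_if_i, \tag{1}$$
where the $f_i$ are unknown log-concave densities on $\mathbb R^d$. We wish to test the hypothesis $H_0$ that $P$ is itself log-concave, so that one population explains the data.

Walther (2001, 2002) proposed this formulation of the mixture problem and constructed multiscale tests for $d=1$. The first of these papers closes by pointing to the multivariate case. Multivariate tests have since been given by Chen and Samworth (2013) and, with finite-sample level, by Dunn et al. (2025). Our question is how much data the nonparametric model requires when $d$ is large.

For two normal components, polynomially many observations suffice (Kalai et al. 2010). The same is true for log-concave components whose means are far apart (Achlioptas and McSherry 2005, Kannan et al. 2008). Boedihardjo and Xie (2026) show that sufficiently different covariances also rule out $H_0$ and yield a quadratic classifier. But log-concave densities can share their first two moments and still be almost mutually singular, as a normal and a uniform distribution on a cube show. One can always estimate the density (Diakonikolas et al. 2017), but that takes a sample at least exponential in $d$.

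We will measure separation by the *overlap*, or Hellinger affinity,
$$\rho(f,g)=\int\sqrt{fg}.$$
It is affine invariant and does not decrease when $f$ and $g$ are convolved with the same distribution. The Bayes risk for telling $f$ from $g$ lies between $\rho^2/4$ and $\rho/2$.

Small overlap alone does not contradict $H_0$: the two halves of a normal distribution have overlap zero. A trace of noise excludes such examples. Put $\eta=d^{-2}$, and let $H_\Delta$ be the class of mixtures (1) with $m\ge2$, all $p_i\ge\eta$, and
$$\rho(f_i*\varphi,\,f_j*\varphi)\le e^{-\Delta}\quad(i\ne j),\qquad \varphi=N(0,\eta^2\operatorname{Cov}P). \tag{2}$$
Nothing is assumed about smoothness, strong log-concavity, or differences between moments.

The main result is that, for $C\log d\le\Delta\le cd/\log d$, the sample size $n^*$ needed to test $H_0$ against $H_\Delta$ satisfies
$$c\,\frac d\Delta\ \le\ \log n^*\ \le\ C\,\frac d\Delta\,\log^{7/2}d \tag{3}$$
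for large $d$. Here and below $c$ and $C$ denote positive universal constants. If $\Delta=d^\beta$ with $0<\beta<1$, then $n^*=\exp(d^{1-\beta+o(1)})$. For $\Delta$ of order $d$, the upper bound remains valid and is quasi-polynomial.

The evidence for mixing will be a gap in the data. Write $f(B)=\int_Bf$.

**Lemma 1** *Let $R\ge1$ and $D>0$. Let $B_1,\dots,B_m$ be closed sets of diameter at most $D$ whose mutual distances are at least $D/R$, and let $G$ be the complement of their union.*

*(a) If $f$ is log-concave and $f(B_i)\le1/2$, then $f(B_i)\le2Rf(G)$.*

*(b) If $P$ is a mixture of fewer than $m$ log-concave densities, then $\min_iP(B_i)\le2RP(G)$.*

Every sample of subexponential size is full of gaps, so one cannot search over all sets $B_i$. The task is to find a small family of sets that separates every pair of log-concave densities with small overlap. For overlap zero, half-spaces will do. For positive overlap one cannot simply replace each density by a nearby one, because $-\log\rho$ obeys no triangle inequality: each half of a normal distribution has overlap $2^{-1/2}$ with the whole.

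Section 2 constructs the separating family. Section 3 defines the test and establishes its level, and section 4 gives the two bounds in (3). Section 5 treats clustering and discrimination, and section 6 lists open questions. All proofs are in section 7.

## 2 The multiscale approximation

Throughout, $d\ge2$ and log-concave densities are taken upper semicontinuous. Denote the mean, covariance and support of $f$ by $b_f$, $\Sigma_f$ and $K_f$. Call $f$ isotropic if $b_f=0$ and $\Sigma_f=I$. For $0<\delta\le1/d$, let $\mathcal F_d(\delta)$ be the class of log-concave densities with
$$|b_f|\le1/\delta,\qquad \delta I\preceq\Sigma_f\preceq I/\delta,$$
and put $\ell=\log(1/\delta)$.

Two densities will be regarded as equal at scale $s$ if the support of each, dilated by $1+s$, carries almost all the mass of the other.

**Theorem 1** *Let $\delta\le s\le1$. The class $\mathcal F_d(\delta)$ can be partitioned into at most $\exp\exp(C\ell^{7/2}/s)$ cells such that any $f,g$ in the same cell satisfy $|b_f-b_g|\le1$ and*
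$$f\big(b_g+(1+s)(K_g-b_g)\big)\ge1-\delta .$$

Bizeul and Klartag (2025) introduced this kind of partial containment for convex bodies. They proved that a polylogarithmic dilation suffices for any two isotropic bodies. Theorem 1 concerns dilations close to one.

Its proof uses the Brenier map $\Psi=\nabla\Phi$, with $\Phi$ convex, that carries a standard normal vector $Z$ to an isotropic $f$. Smooth it with the Ornstein–Uhlenbeck semigroup,
$$O_t\Psi(z)=E\,\Psi\big(e^{-t}z+\sqrt{1-e^{-2t}}\,Z\big).$$
The smoothed map still takes its values in $K_f$. It is also close to a polynomial whose degree is $1/t$ up to a logarithm, so there are few essentially different smoothed maps. (For a recent use of polynomial approximation in learning a distribution in Wasserstein distance, see arXiv:2612.27425.)

Smoothing averages over displacements of order $\sqrt t$ in each coordinate. The next proposition shows that, as far as convex sets can tell, an expansion of order $t$ undoes it. This gain from $\sqrt t$ to $t$ gives the first power of $d/\Delta$ in (3).

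**Proposition 1** *Let $0<\epsilon\le1/d$ and $M=C\log(1/\epsilon)$, with $C$ large enough. Let $\Psi$ be the Brenier map onto an isotropic log-concave density. For every nonempty closed convex set $K$ and every $t\in[0,1]$,*
$$E\operatorname{dist}^2(\Psi(Z),K)\le E\operatorname{dist}^2\big(O_t\Psi(Z)+MtZ,\,K\big)+\epsilon^2 .$$

The interpolation in its proof is a variant of Hargé's (2004) proof of convex domination for strongly log-concave measures.

Dilating two densities by $1+s$ about a common point, without renormalizing, multiplies their overlap by at most $e^{sd}$. So an overlap of $e^{-\Delta}$ stays small at scales $s$ up to a small multiple of $\Delta/d$. An exponential tilt supplies the common point. This leads to the separation theorem.

**Theorem 2** *There is a constant $C_0$ with the following property. If $C_0\ell\le\Delta\le d$, then there is a family $\mathcal S(\Delta,\delta)$ of at most*
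$$\exp\exp\big(C\ell^{7/2}d/\Delta\big)$$
*Borel sets such that, for all $f,g\in\mathcal F_d(\delta)$ with $\rho(f,g)\le e^{-\Delta}$, some $S\in\mathcal S(\Delta,\delta)$ has $f(S^c)\le\delta$ and $g(S)\le\delta$.*

Each set in the family is built from at most two half-spaces and the likelihood ratio test for one dilated pair of densities.

## 3 The test statistic and its null distribution

Use the first $\lfloor n/2\rfloor$ observations to compute the sample mean $\hat b$ and covariance $\hat\Sigma$. Standardize the other $n'=\lceil n/2\rceil$ observations by $x\mapsto\hat\Sigma^{-1/2}(x-\hat b)$, and let $\mathbb P_n$ be their empirical distribution. From now on the test uses
$$\delta=\eta^{10},\qquad\sigma=\eta/2,\qquad R=8\eta^{-3},\qquad\mathcal S_k=\mathcal S(d/k,\delta).$$
An integer $k\ge1$ is an *admissible scale* if $d/k\ge C_0\ell$ and $\log|\mathcal S_k|\le\sqrt n$.

A *configuration* of order $m$ at scale $k$ is a choice of sets $S_{ij}\in\mathcal S_k$ for $1\le i<j\le m$. Put $h_{ij}(x)=\Pr(x+\sigma Z\in S_{ij})$ and $h_{ji}=1-h_{ij}$, and define
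$$B_i=\{x:\ |x|\le\eta^{-2},\ h_{ij}(x)\ge3/4\text{ for all }j\ne i\},\qquad G=\Big(\bigcup_iB_i\Big)^c .$$
Each $h_{ij}$ is Lipschitz with constant $1/\sigma$, so the $B_i$ are at least $\eta/4$ apart. Thus Lemma 1 applies with $D=2\eta^{-2}$. The statistic at scale $k$ is
$$T_n(k,m)=\max\ \frac{\min_i\mathbb P_n(B_i)-2R\,\mathbb P_n(G)}{2R+1},$$
where the maximum runs over the configurations of order $m$ at that scale. It is compared with
$$l_n(k,m)=\left(\frac{m^2\log|\mathcal S_k|+k+m+\log(1/\alpha)}{2n'}\right)^{1/2}.$$
Let $\hat m$ be the largest $m\ge2$ for which $T_n(k,m)>l_n(k,m)$ at some admissible scale. Put $\hat m=1$ if there is no such $m$ or if $\hat\Sigma$ is singular. The test rejects $H_0$ when $\hat m\ge2$.

**Theorem 3** *For all $n$ and $d$, if $P$ is any mixture of $m$ log-concave densities, then $\Pr(\hat m>m)\le\alpha$. In particular the test has level $\alpha$.*

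So $\hat m$ is a lower confidence bound for the number of components in the sense of Donoho (1988). Its validity requires no separation.

## 4 Optimality

Limits are taken as $d\to\infty$, with $n$ and $\Delta$ depending on $d$ and with $\alpha\in(0,1)$ fixed. Part (a) below applies to every test, including tests that know $\Delta$. Part (b) concerns the test of section 3, which uses neither $\Delta$ nor $m$.

**Theorem 4** *There are constants $c_1,C_1>0$ such that the following hold.*

*(a) Suppose that*
$$n\ge d,\qquad\log n=o(d),\qquad\Delta\le c_1d/\log n. \tag{4}$$
*Then all tests $\psi_n$ of $H_0$ with level $\alpha$ satisfy*
$$\limsup\ \inf_{P\in H_\Delta}E_P\psi_n\le\alpha .$$

*(b) Suppose that*
$$\Delta\ge C_1\log d,\qquad\log n\ge C_1(1+d/\Delta)\log^{7/2}d. \tag{5}$$
*Then $\Pr(\hat m\ge m)\to1$, uniformly over the mixtures (1) in $H_\Delta$. In particular the minimal power of the test over $H_\Delta$ tends to one.*

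The lower bound needs only two components, both symmetric about the origin and of weight $1/2$. One has density proportional to $\exp(-|x|^k)$, with $k$ of order $\log n$. The other is uniform on a random polytope, the zero cell of a Poisson hyperplane process of the kind studied by Hörrmann and Hug (2014). Random cuts were used to hide a convex body from a sample by Eldan (2011).

## 5 Applications

**5.1 Clustering.** Consider the configurations of order $\hat m$ at admissible scales that have $\min_i\mathbb P_n(B_i)\ge\eta/2$. Choose one that minimizes $\mathbb P_n(G)$, and assign a standardized observation to cluster $i$ if it falls in $B_i$.

**Theorem 5** *Assume (5). With probability at least $1-\alpha-o(1)$, uniformly over $H_\Delta$, we have $\hat m=m$ and, after renumbering the clusters, a new observation is assigned to its own component with probability at least $1-Cd^{-10}$.*

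**5.2 Discriminating between two populations.** Suppose now that each observation is drawn from $f$ or $g$ with probability $1/2$ and comes with its label. No gap is needed here, so the noise in (2) can be dropped. Standardize as in section 3. Then minimize the error on the second half of the sample over all admissible $\mathcal S_k$, all slabs, and all complements of slabs.

**Theorem 6** *Let $f,g$ range over all pairs of log-concave densities on $\mathbb R^d$ with $\rho(f,g)\le e^{-\Delta}$.*

*(a) Under (4), the maximal expected misclassification rate of any rule is at least $1/2-o(1)$.*

*(b) Under (5), the rule above has misclassification rate at most $d^{-4}$ with probability tending to one, uniformly in $f,g$.*

For example, a Bayes risk of $\exp(-d^{3/4})$ guarantees that $\exp(d^{1/4+o(1)})$ labeled observations are enough, and the exponent $1/4$ cannot be lowered.

## 6 Outlook

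We do not know the correct power of $\log d$ in (3). In particular, it is open whether polynomially many observations suffice when $\Delta$ is of order $d$.

The family in Theorem 2 is not explicit, and searching it is far from feasible. It would be useful to know whether it can be replaced by the sets $\{q>0\}$, where $q$ is a polynomial of degree $d/\Delta$ times a power of $\ell$.

## 7 Proofs

The following facts about a log-concave density $f=e^{-V}$ and a vector $X\sim f$ will be used.

**(L1)** Marginals, convolutions and normalized exponential tilts of log-concave densities are log-concave. A univariate log-concave density is bounded by the reciprocal of its standard deviation. In general $\sup f\le(Cd)^{d/2}(\det\Sigma_f)^{-1/2}$. See Lovász and Vempala (2007).

**(L2)** For every nonzero seminorm, $E\exp(c\|X\|/E\|X\|)\le2$ (Borell 1974). Hence moments of $\|X\|$ of fixed order are comparable, and the Laplace transform of $f$ is finite on an open set. If $f$ is isotropic, then $E\langle w,X\rangle_+\ge c$ for unit vectors $w$, so $K_f$ contains the centered ball of radius $c$.

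**(L3)** $EV(X)\le\inf V+d$ (Bobkov and Madiman 2011).

**(L4)** $\operatorname{Var}h(X)\le C\|\Sigma_f\|_{\rm op}E|\nabla h(X)|^2$ for locally Lipschitz $h$. This is the Kannan–Lovász–Simonovits inequality; see Bizeul et al. (2026, Theorem 1.1). Klartag's (2023) earlier bound, with $C\log d$ in place of $C$, would give our results with $9/2$ in place of $7/2$.

**(L5)** For a Borel set $F$ and $t>1$, let $F_t$ be the set of points that lie in some segment $J$ with $|J|<\frac{t+1}2|F\cap J|$. Then $f(F_t^c)\le f(F^c)^{(t+1)/2}$. See Nazarov et al. (2002) and Fradelizi (2009, Theorem 1).

Two auxiliary lemmas come first. Call $f=e^{-V}$ *regular* if $V$ is smooth and $\nabla^2V$ lies between two positive multiples of $I$. In that case the Brenier potential $\Phi$ is smooth, and $A=\nabla^2\Phi$ also lies between two positive multiples of $I$. This follows from Caffarelli's regularity theory and his contraction theorem, applied to $\Psi$ and $\Psi^{-1}$; see Caffarelli (2000) and Kolesnikov (2013).

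**Lemma 2** *If $f$ is regular and $\Sigma_f\preceq2I$, then $E\operatorname{tr}A(Z)^p\le d(C_2p)^p$ for all integers $p\ge1$, with a universal constant $C_2$.*

The method of differentiating the Monge–Ampère equation and integrating by parts follows Kolesnikov (2013) and Klartag and Kolesnikov (2015). See Chen and Klartag (2026) for its use with the moment map.

**Proof:** The Monge–Ampère equation reads $\log\det A=V(\Psi)-|z|^2/2+\text{const}$. Define
$$Lu=\operatorname{tr}(A^{-1}\nabla^2u)-\langle\nabla V(\Psi),\nabla u\rangle,\qquad\mathcal E(u,h)=E\langle A^{-1}\nabla u,\nabla h\rangle .$$
Differentiating the equation once shows that $Lu=\operatorname{div}v-\langle z,v\rangle$, where $v=A^{-1}\nabla u$. Thus $E[hLu]=-\mathcal E(u,h)$ if $u$ or $h$ has compact support. Differentiating twice gives
$$LA_{ij}=\operatorname{tr}(A^{-1}\partial_iA\,A^{-1}\partial_jA)+(A\nabla^2V(\Psi)A)_{ij}-I_{ij}.$$
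The first two matrices on the right are positive semidefinite, so
$$-LA\preceq I. \tag{6}$$
Below, $\chi$ runs through smooth cutoff functions with $\chi\uparrow1$ and $\|\nabla\chi\|_\infty\to0$.

*Step 1: a spectral gap.* Let $u\in C_c^\infty$ and $v=A^{-1}\nabla u$. Differentiating $Av=\nabla u$ shows that $Dv$ is $A^{-1}$ times a symmetric matrix. Hence $\operatorname{tr}((Dv)^2)\ge0$, and Gaussian integration by parts gives
$$E(Lu)^2=E|v|^2+E\operatorname{tr}((Dv)^2)\ge E|v|^2 .$$
Now $v(z)$ is the gradient of $u\circ\Psi^{-1}$ at $\Psi(z)$. So (L4) gives $\operatorname{Var}u\le\kappa^2E(Lu)^2$ with a universal $\kappa$. By Cauchy–Schwarz, $\mathcal E(u,u)\le\kappa E(Lu)^2$.

The functions $Lu$, $u\in C_c^\infty$, are dense among the centered functions in $L^2$. Indeed, if $h\in L^2$ is orthogonal to them, then $h$ is smooth and $Lh=0$, by elliptic regularity. Then $\mathcal E(\chi h,\chi h)=E[h^2\langle A^{-1}\nabla\chi,\nabla\chi\rangle]\to0$, so $h$ is constant.

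Given a bounded smooth $h$ with $\mathcal E(h,h)<\infty$, choose $u_j$ with $-Lu_j\to h-Eh$. Then
$$\operatorname{Var}h=\lim\mathcal E(u_j,h)\le\mathcal E(h,h)^{1/2}(\kappa\operatorname{Var}h)^{1/2}.$$
Therefore
$$\operatorname{Var}h\le\kappa\,\mathcal E(h,h). \tag{7}$$

*Step 2: a recursion.* Write $a_p=E\operatorname{tr}A^p$, and extend $\mathcal E$ to matrices by summing over entries. Multiply (6) by $\chi^2A^p$, take the trace and integrate by parts. Since $A$ and $A^{-1}$ are bounded, the term containing $\nabla\chi$ is at most $C_{f,p}\|\nabla\chi\|_\infty(E\chi^2|\nabla A|^2)^{1/2}$. The case $p=1$ therefore shows that $E|\nabla A|^2<\infty$. For every $p$ we then get $\mathcal E(A^p,A)\le a_p$.

Put $q=(p+1)/2$. By Cauchy–Schwarz,
$$(x^q-y^q)^2\le\frac{q^2}p(x^p-y^p)(x-y)\le p(x^p-y^p)(x-y)\qquad(x,y>0).$$
In an eigenbasis of $A$, the entries of $\partial_iA^r$ are those of $\partial_iA$ multiplied by divided differences of $x^r$ at the eigenvalues. Hence $\mathcal E(A^q,A^q)\le p\,\mathcal E(A^p,A)$. Applying (7) to the entries of $A^q$ yields
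$$a_{p+1}\le\|EA^q\|_{\rm HS}^2+\kappa p\,a_p. \tag{8}$$

For a unit vector $w$ we have $E\langle Aw,w\rangle=E\langle\Psi,w\rangle\langle Z,w\rangle\le2$. Let $\Pi$ be the spectral projection of $A$ onto the eigenvalues above $8$. Then $E\Pi\preceq I/4$. So for every matrix $B$ with $\|B\|_{\rm HS}=1$,
$$\langle B,E[A^q\Pi]\rangle=E\langle B\Pi,A^q\rangle\le\tfrac12a_{p+1}^{1/2}.$$
Also $\|E[A^q(I-\Pi)]\|_{\rm HS}\le\sqrt d\,8^q$. Thus $\|EA^q\|_{\rm HS}^2\le\frac12a_{p+1}+2d\,8^{p+1}$, and (8) becomes
$$a_{p+1}\le2\kappa p\,a_p+4d\,8^{p+1}.$$
Since $a_1\le2d$, induction completes the proof. □

The second lemma is a form of the $M$-estimate of Bizeul and Klartag (2025). We include a proof by stochastic localization (Eldan 2013), with the control used by Eldan et al. (2020).

**Lemma 3** *If $f$ is isotropic and log-concave, then $\Pr(\sqrt u\,Z\notin K_f)\le2d\,e^{-c/u}$ for $0<u\le1/8$.*

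**Proof:** Condition $f$ on a large ball, so that the resulting density $f_0$ has mean $b_0$ and covariance $\Sigma_0$ with $\|\Sigma_0-I\|_{\rm op}\le1/8$. Let $W$ be a Brownian motion. Define $f_t(x)\propto f_0(x)\exp(\langle\theta_t,x\rangle-\frac12\langle Q_tx,x\rangle)$, with mean $b_t$ and covariance $\Sigma_t$, by
$$d\theta_t=\Sigma_t^{-1}dW_t+\Sigma_t^{-2}b_t\,dt,\qquad dQ_t=\Sigma_t^{-2}dt,\qquad\theta_0=0,\ Q_0=0 .$$
The coefficients are smooth, and they are bounded up to the first time $\zeta$ at which $\|\Sigma_t-I\|_{\rm op}=1/2$. Itô's formula gives $df_t(x)=f_t(x)\langle x-b_t,\Sigma_t^{-1}dW_t\rangle$. Hence, for $t\le\zeta$,
$$b_t=b_0+W_t,\qquad\Sigma_t=\Sigma_0+N_t-tI,\qquad dN_t=\sum_iD_i\,dW_{t,i}.$$
Here $D_i=E[YY^T(\Sigma_t^{-1}Y)_i]$, where $Y+b_t\sim f_t$.

For a unit vector $w$ put $S=E[\langle Y,w\rangle YY^T]$. By (L4),
$$\|S\|_{\rm HS}^2=E\langle Y,w\rangle\langle SY,Y\rangle\le C(E|SY|^2)^{1/2}\le C\|S\|_{\rm HS}.$$
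So $\sum_i|D_iw|^2=\|S\Sigma_t^{-1}\|_{\rm HS}^2\le C$, which means $\sum_iD_i^2\preceq CI$.

The second derivative of $\operatorname{tr}\exp$ at a symmetric matrix $N$, in a symmetric direction $D$, is at most $\operatorname{tr}(e^ND^2)$. Therefore $e^{-C\lambda^2t}\operatorname{tr}e^{\lambda N_t}$, stopped at $\zeta$, is a supermartingale for each real $\lambda$. The event $\zeta\le u$ forces $\|N_\zeta\|_{\rm op}\ge1/4$. Taking $\lambda=\pm c/u$ shows that it has probability at most $2d\,e^{-c/u}$.

Outside this event, $b_0+W_u=b_u\in K_f$. Finally let the ball grow, so that $b_0\to0$. □

**Proof of Lemma 1:** Apply (L5) with $F=B_i$ and $(t+1)/2=1+1/R$. A point of $F_t$ lies in a segment $J$ with $|J\setminus F|<|F\cap J|/R\le D/R$. Its distance from $F$ is thus less than $D/R$, and so $F_t\setminus F\subset G$. With $q=1-f(B_i)$ we get
$$f(G)\ge q-q^{1+1/R}\ge q(1-q)/R,$$
which proves (a).

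Each component gives mass above $1/2$ to at most one of the sets. With fewer than $m$ components, there is an index $i$ for which (a) applies to all of them. Averaging gives (b). □

**Proof of Proposition 1:** Suppose first that $f$ is regular with $\Sigma_f\preceq2I$. Let $F$ be smooth with $0\preceq\nabla^2F\preceq2I$. Put
$$U_r=O_r\Psi(Z)+MrZ,\qquad A_r=D(O_r\Psi)=e^{-r}O_rA .$$
The Jacobian of $U_r$ is $A_r+MrI$, and $\partial_rU_r=\mathcal LO_r\Psi+MZ$, where $\mathcal L$ is the generator of $O_r$. For $r>0$ all derivatives of $O_r\Psi$ are bounded. Gaussian integration by parts therefore gives
$$\frac d{dr}EF(U_r)=E\operatorname{tr}\big[\nabla^2F(U_r)\,(A_r+MrI)(MI-A_r)\big].$$

The last two factors commute. For $r\le1$, $x\ge0$ and $p\ge2$ we have $(x+Mr)(x-M)_+\le M^{2-p}x^p$. By Jensen's inequality and Lemma 2,
$$\frac d{dr}EF(U_r)\ge-2M^{2-p}E\operatorname{tr}A_r^p\ge-2M^{2-p}d(C_2p)^p .$$
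If $p=\lceil C\log(1/\epsilon)\rceil$ and $M\ge eC_2p$, the right side is at least $-\epsilon^2$. Hence $EF(U_0)\le EF(U_t)+\epsilon^2$.

The function $\operatorname{dist}^2(\cdot,K)$ is convex and has a 2-Lipschitz gradient. So the inequality extends to it by mollification.

For a general isotropic $f$, the densities proportional to $(f*N(0,\tau I))e^{-\tau|x|^2}$ are regular. They converge to $f$, with their second moments, as $\tau\downarrow0$. Their Brenier maps converge to $\Psi$ in probability (Villani 2009, Corollary 5.23). The $L^2$ norms converge too, so the maps converge in $L^2$. Both sides of the inequality pass to the limit. □

**Proof of Theorem 1:** Put $\epsilon=c_0\delta^2$ with a small constant $c_0$, and take $M\le C\ell$ from Proposition 1. By Lemma 3 and Cauchy–Schwarz, there is $u=c/\ell$ such that
$$E\big[|Z|^21(\sqrt u\,Z\notin K)\big]\le\epsilon^2 \tag{9}$$
whenever $K$ is the support of an isotropic log-concave density. Set
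$$t=\frac{s\sqrt u}{2M},\qquad q=\Big\lceil t^{-1}\log(\sqrt d/\epsilon)\Big\rceil\le C\ell^{5/2}/s .$$

Let $\Psi_f$ be the Brenier map onto the law of $\Sigma_f^{-1/2}(X-b_f)$, where $X\sim f$. Its $L^2$ norm is $\sqrt d$. The operator $O_t$ multiplies Hermite polynomials of degree $j$ by $e^{-jt}$. So the part of $O_t\Psi_f$ of degree above $q$ has norm at most $\epsilon$. The remaining part lies in a ball of radius $\sqrt d$ in a space of dimension at most $(d+1)^{q+1}$.

Partition this ball into sets of diameter at most $2\epsilon$. Partition the possible values of $b_f$ and of $\Sigma_f^{1/2}$ into sets of Euclidean diameter at most $\epsilon\delta$. By the usual volume bound, the logarithm of the number of resulting cells is at most $C\ell(d+1)^{q+1}\le\exp(C\ell^{7/2}/s)$.

Let $f,g$ lie in the same cell. Then $|b_f-b_g|\le1$ and $\|O_t\Psi_f-O_t\Psi_g\|_{L^2}\le4\epsilon$. Put $K=\Sigma_g^{-1/2}(K_g-b_g)$. By convexity, $O_t\Psi_g$ takes its values in $K$. Also $MtZ=\frac s2\sqrt u\,Z$ and $K+\frac s2K=(1+\frac s2)K$. Hence
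$$\operatorname{dist}\big(O_t\Psi_f+MtZ,\,(1+\tfrac s2)K\big)\le|O_t\Psi_f-O_t\Psi_g|+|Z|\,1(\sqrt u\,Z\notin K).$$
Proposition 1 and (9) now give $E\operatorname{dist}^2(\Psi_f,(1+\frac s2)K)\le26\epsilon^2$.

Write $X=b_f+\Sigma_f^{1/2}\Psi_f(Z)$. The vector $Y=\Sigma_g^{-1/2}(X-b_g)$ differs from $\Psi_f(Z)$ by at most $2\epsilon$ in $L^2$. By (L2), every point within distance $cs$ of $(1+\frac s2)K$ belongs to $(1+s)K$. Markov's inequality yields
$$\Pr(Y\notin(1+s)K)\le C\epsilon^2/s^2\le\delta$$
if $c_0$ is small enough. □

**Proof of Theorem 2:** Since $\delta\le1/d\le1/2$, universal constants and powers of $d$ can be absorbed into powers of $1/\delta$.

*Step 1: half-spaces.* Count $\emptyset$ and $\mathbb R^d$ as half-spaces. There is a family $\mathcal H$ of at most $e^{Cd\ell}$ half-spaces such that every half-space differs from some member by a set of mass at most $\delta/4$, under all densities in $\mathcal F_d(\delta)$ at once. To see this, note that by (L2) these densities put mass at most $\delta/8$ outside the centered ball of radius $C\ell/\delta$. By (L1) their univariate marginals are bounded by $\delta^{-1/2}$. So it is enough to round the normal and the offset to precision $\delta^C$.

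Let $X\sim f$ and $X'\sim g$ be independent, and put $\Lambda(\theta)=\log Ee^{\langle\theta,X-X'\rangle}$. Suppose that $\Lambda(\theta)\le-4\ell$ for some $\theta$. Markov's inequality then gives a half-space $S$ with $f(S^c)\le\delta^2$ and $g(S)\le\delta^2$, and a member of $\mathcal H$ separates $f$ and $g$ as required. From now on assume $\Lambda>-4\ell$.

*Step 2: tilting to a common mean.* The origin is an interior point of the support of $X-X'$, because otherwise $\Lambda$ would tend to $-\infty$ along a ray. So $\Lambda$ is coercive. It is lower semicontinuous and has an open domain, so it has a minimizer $\theta$ with $\nabla\Lambda(\theta)=0$.

The log-concave densities $u\propto e^{\langle\theta,x\rangle}f$ and $v\propto e^{-\langle\theta,x\rangle}g$ therefore have a common mean $b$. With $\lambda(x)=\langle\theta,x-b\rangle$ we can write
$$u=e^{\lambda+a_1}f,\qquad v=e^{-\lambda+a_2}g .$$
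Here $a_1=\mathrm{KL}(u\|f)\ge0$, $a_2=\mathrm{KL}(v\|g)\ge0$, and $a_1+a_2=-\Lambda(\theta)\le4\ell$. Consequently
$$f\le e^{-\lambda}u,\qquad g\le e^\lambda v,\qquad\rho(u,v)\le e^{2\ell-\Delta}\le e^{-\Delta/2}. \tag{10}$$

We claim that $u,v\in\mathcal F_d(\delta_1)$ with $\delta_1=\delta^C$. The entropy inequality $E_uh\le a_1+\log E_fe^h$ and (L2) give $E_u|X|\le C\ell/\delta$. By (L2) again, this bounds $|b_u|$ and $\Sigma_u$ from above.

For the lower bound, let $\tau$ be the standard deviation of $u$ in some direction. The corresponding slab $J$ of half-width $2\tau$ about $b$ has $u(J)\ge3/4$. Since $u(J)\log(1/f(J))\le a_1+\log2$, we get $f(J)\ge\delta^8/4$. But $f(J)\le4\tau\delta^{-1/2}$ by (L1), so $\tau\ge\delta^C$. The same argument applies to $v$.

*Step 3: lifting.* For $u=e^{-V}\in\mathcal F_d(\delta_1)$, define a log-concave density on $\mathbb R^{d+1}$ by
$$\hat u(x,y)=e^{-y}1(y\ge V(x)).$$
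It is the law of $(X,Y)$, where $X\sim u$, $Y=V(X)+\xi$, and $\xi$ is an independent standard exponential variable.

By (L3), the nonnegative variable $Y-\inf V$ has mean at most $d+1$. Its standard deviation is thus at most $Cd$. The entropy $EY-1$ of $u$ lies between $-\log\sup u$ and $\frac12\log\det(2\pi e\Sigma_u)$, so $|EY|\le Cd\ell$ by (L1). For a unit vector $(w,w_0)$, the standard deviation of $\langle w,X\rangle+w_0Y$ is at least
$$\max\big(|w_0|,\ |w|\sqrt{\delta_1}-Cd|w_0|\big)\ge c\sqrt{\delta_1}/d .$$
Hence $\hat u\in\mathcal F_{d+1}(\delta_2)$ with $\delta_2=\delta^C$.

Put $s=\Delta/(16d)$. We may assume $\delta_2\le\min(s,\delta^2/64)$. Apply Theorem 1 to $\mathcal F_{d+1}(\delta_2)$ at scale $s$.

Suppose that $u'=e^{-V'}$ has its lift in the same cell as $\hat u$. Let $(b',y')$ be the mean of that lift, and put $\pi(x)=b'+(x-b')/(1+s)$. With probability at least $1-\delta_2$,
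$$V'(\pi(X))\le Y+\frac s{1+s}(y'-Y)\le V(X)+\xi+s(d+2).$$
The second inequality uses $y'\le EY+1\le Y+d+2$. Since $\Pr(\xi\le1)\ge1/2$ and $\xi$ is independent of $X$, it follows that
$$u\le e^{1+s(d+2)}\,u'\circ\pi\quad\text{outside a set of $u$-mass at most }2\delta_2. \tag{11}$$

*Step 4: the family.* Call a pair $(u',v')$ in $\mathcal F_d(\delta_1)$ eligible if it has a common mean and $\rho(u',v')\le e^{-\Delta/2}$. For every ordered pair of cells that contains the lifts of an eligible pair, choose one such pair $(u',v')$ and form
$$S_0=\{u'\circ\pi>v'\circ\pi\}.$$
The map $\pi$ is the same for $u'$ and $v'$, because they have the same mean. Let $\mathcal S(\Delta,\delta)$ consist of $\mathcal H$ and all sets $J_1\cup(S_0\cap J_2)$ with $J_1,J_2\in\mathcal H$. By Theorem 1 its size is as claimed.

The pair $(u,v)$ of Step 2 is eligible. Let $(u',v')$ be the pair chosen for its cells. By (11),
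$$u(S_0^c)\le2\delta_2+e^{1+s(d+2)}(1+s)^d\rho(u',v')\le2\delta_2+e^{1-\Delta/4}\le\delta^2/16$$
if $C_0$ is large enough. In the same way $v(S_0)\le\delta^2/16$.

Put $r=\log(4/\delta)$ and $S=\{\lambda<-r\}\cup(S_0\cap\{\lambda\le r\})$. By (10),
$$f(S^c)\le e^{-r}+e^ru(S_0^c)\le\delta/2,\qquad g(S)\le e^{-r}+e^rv(S_0)\le\delta/2 .$$
Replacing the two half-spaces by members of $\mathcal H$ adds at most $\delta/2$ to each error. □

**Proof of Theorem 3:** Condition on the first half of the sample. The standardized observations are then iid from a mixture $P'$ of $m$ log-concave densities.

Fix a configuration of order $m'>m$ at scale $k$. By Lemma 1 there is an $i$ for which $(1_{B_i}-2R1_G)/(2R+1)$ has nonpositive mean under $P'$. This function takes its values in an interval of length one. By Hoeffding's inequality, its empirical mean exceeds $l_n(k,m')$ with probability at most $\alpha e^{-k-m'}|\mathcal S_k|^{-m'^2}$. Sum over all configurations, all $k\ge1$ and all $m'\ge2$. □

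**Proof of Theorem 4:** (a) Put $k=\lceil50\log n\rceil$. By (4), $d/k\to\infty$. Let $f_0(x)=e^{-|x|^k}/z_0$, where $z_0$ normalizes the density. Under $f_0$, the variable $|X|^k$ has the gamma distribution with shape $d/k$ and is independent of $X/|X|$.

Let $\gamma$ be the law of $Z$. Take a Poisson process of points $(w,\tau)$ in $\mathbb R^d\times(0,\infty)$ with intensity $\nu=\gamma(dw)\,d\tau/E|Z_1|^k$. Define
$$K=\{x:\ |\langle w,x\rangle|^k\le\tau\text{ for all points }(w,\tau)\}.$$
The set $D_x=\{(w,\tau):\tau<|\langle w,x\rangle|^k\}$ has $\nu(D_x)=|x|^k$. So $W=\operatorname{vol}(K)/z_0$ has mean one.

The expected number of slabs that fail to contain the centered ball of radius $r$ is $r^kE|Z|^k/E|Z_1|^k\le(r\sqrt d)^k$. Thus $K$ is almost surely a symmetric convex body. With probability at least $1-2^{-k}$ it contains the ball of radius $1/(2\sqrt d)$. Let $f_K$ be the uniform density on $K$, and put $P_K=(f_0+f_K)/2$.

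*The volume of $K$ is concentrated.* Put $J(x,y)=\nu(D_x\cap D_y)$. Bonferroni's inequality gives
$$\Pr(x_1,\dots,x_N\in K)\le\exp\Big(-\sum_i|x_i|^k+\sum_{i<j}J(x_i,x_j)\Big), \tag{12}$$
with equality for $N=2$. Hence
$$\beta:=\operatorname{Var}W=\iint(e^{J(x,y)}-1)f_0(x)f_0(y)\,dx\,dy .$$

Let $e,e'$ be the directions of $x,y$. Bounding a minimum by a geometric mean gives
$$J(x,y)\le\frac\vartheta2(|x|^k+|y|^k),\qquad\vartheta=\frac{E|\langle Z,e\rangle\langle Z,e'\rangle|^{k/2}}{E|Z_1|^k}\le1 .$$
Given the directions, the mean of $e^J$ is therefore at most $(1-\vartheta/2)^{-2d/k}\le e^{2\vartheta d/k}$.

Since $4|ab|\le\max((a+b)^2,(a-b)^2)$, we have $\vartheta\le2(3/4)^{k/2}\le2n^{-7}$ when $|\langle e,e'\rangle|\le1/2$. The other directions have probability at most $2e^{-d/8}$. Thus
$$\beta\le Cn^{-6}+2e^{-d/8+2d/k}=o(n^{-4}).$$

*The sample does not reveal $K$.* Draw $K$, and then draw $N=n+1$ points from $f_K$. The event $\Omega=\{W\ge1-\beta^{1/4}\}$ has probability at least $1-\sqrt\beta$. Call a pair of points bad if $J>\sqrt\beta$. On bad pairs $e^J\le2\beta^{-1/2}(e^J-1)$. So the probability that $\Omega$ occurs and some pair is bad is at most $CN^2\sqrt\beta=o(1)$.

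By (12), at tuples without a bad pair, the density of the sample restricted to $\Omega$ is at most
$$(1-\beta^{1/4})^{-N}e^{N^2\sqrt\beta}\prod_if_0(x_i)=(1+o(1))\prod_if_0(x_i).$$
Consequently
$$\big\|Ef_K^{\otimes N}-f_0^{\otimes N}\big\|_{\rm TV}\to0. \tag{13}$$
Replace each point, independently with probability $1/2$, by a fresh draw from $f_0$. This shows that (13) also holds with $P_K$ in place of $f_K$.

*The components are separated.* We have $E_{f_0}|X|^2\le(d/k)^{2/k}\le2$ and $E[W\,E_{f_K}|X|^2]=E_{f_0}|X|^2$. Moreover
$$Ef_0\big((1+1/k)K\big)=\big(1+(1+1/k)^{-k}\big)^{-d/k}\le e^{-0.3d/k}.$$
By Markov's inequality, with probability tending to one, $K$ contains the ball of radius $1/(2\sqrt d)$ and
$$\operatorname{tr}\operatorname{Cov}P_K\le d/16,\qquad f_0\big((1+1/k)K\big)\le e^{-0.2d/k}.$$

Fix such a $K$, and let $\xi$ have the noise distribution $\varphi$ in (2). Then $E|\xi|^2\le1/(16d^3)$. A centered normal vector satisfies $E\exp(|\xi|^2/(4E|\xi|^2))\le\sqrt2$. Hence, for large $d$,
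$$\Pr\big(\xi\notin K/(2k)\big)\le\sqrt2\,e^{-d^2/(4k^2)}\le e^{-d/k}.$$
For $S=(1+\frac1{2k})K$ it follows that
$$(f_K*\varphi)(S^c)\le e^{-d/k},\qquad(f_0*\varphi)(S)\le2e^{-0.2d/k}.$$
Cauchy–Schwarz on $S$ and on $S^c$ gives $\rho(f_K*\varphi,f_0*\varphi)\le3e^{-0.1d/k}$. This is at most $e^{-\Delta}$ for large $d$ if $c_1$ is small enough.

So $\Pr(P_K\in H_\Delta)\to1$. Since $f_0$ is log-concave, (13) shows that the average power of $\psi_n$ against $P_K$ is at most $\alpha+o(1)$. This proves (a).

(b) By (5), $n$ grows faster than any power of $d$. If $P$ is isotropic, then $E_{f_i}|X|^2\le d/\eta$, and so $E_P|X|^4\le Cd^2/\eta$ by (L2). Chebyshev's inequality now shows that, with probability $1-o(1)$, the law $P'$ of the standardized observations satisfies
$$|E_{P'}X|\le1,\qquad\tfrac12I\preceq\operatorname{Cov}P'\preceq2I. \tag{14}$$
The probability of (14) is affine invariant, so this holds uniformly over $H_\Delta$. Condition on (14), and write $f_i$ again for the standardized components.

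They satisfy $E_{f_i}|X|^2\le3d/\eta$. The densities $f_i*N(0,\sigma^2I)$ therefore belong to $\mathcal F_d(\delta)$. Their pairwise overlaps are at most $e^{-\Delta}$, because $\sigma^2I\preceq\eta^2\operatorname{Cov}P'$.

Take $k=\lceil d/\Delta\rceil$. By (5) and Theorem 2, this scale is admissible if $C_1$ and $d$ are large. Theorem 2 provides sets $S_{ij}\in\mathcal S_k$ with $E_{f_i}(1-h_{ij})\le\delta$ for all $i\ne j$. Since $m\le1/\eta$, Markov's inequality and (L2) give
$$f_i(B_i^c)\le4m\delta+2e^{-c/\eta}\le C\eta^9 .$$
For this configuration, therefore,
$$\min_iP'(B_i)\ge\eta(1-C\eta^9),\qquad P'(G)\le C\eta^9. \tag{15}$$

There are at most $d\exp(d^4\sqrt n)$ configurations of order $m$ at admissible scales. By Hoeffding's inequality, with probability $1-o(1)$,
$$|\mathbb P_n-P'|\le\eta^9\quad\text{on all their sets }B_i\text{ and }G. \tag{16}$$
Then $T_n(k,m)\ge c\eta^4$, whereas $l_n(k,m)=O(d^2n^{-1/4})=o(\eta^4)$. Hence $\hat m\ge m$. □

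**Proof of Theorem 5:** By Theorem 3 and the preceding proof, $\hat m=m$ and (14)–(16) hold with probability at least $1-\alpha-o(1)$. The configuration in (15) is among those considered in section 5.1. So the chosen configuration has $P'(G)\le C\eta^9$ and $\min_iP'(B_i)\ge\eta/3$.

Say that $B_i$ matches $f_j$ if $f_j(B_i)>1/2$. By Lemma 1(a), the sum of $p_jf_j(B_i)$ over all unmatched pairs is at most $2mR\,P'(G)\le C\eta^5$. This is less than $\eta/3$ for large $d$, so every $B_i$ matches some component. No component matches two sets, and so the matching is a bijection. The error is at most $C\eta^5+P'(G)\le Cd^{-10}$. □

**Proof of Theorem 6:** For (a), take $f=f_0$ and $g=f_K$ from the proof of Theorem 4(a). Removing the noise cannot increase their overlap, so $\rho(f,g)\le e^{-\Delta}$ with probability tending to one. By (13), the $n$ labeled observations and a new one are, up to $o(1)$ in total variation, iid from $f_0$ with independent labels. Every rule thus has average error $1/2+o(1)$.

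For (b), condition on (14) for $P=(f+g)/2$, and write $f,g$ for the standardized densities. If both covariances are at least $\delta I$, then $f,g\in\mathcal F_d(\delta)$. Theorem 2 gives a set with error at most $\delta$ at the admissible scale $\lceil d/\Delta\rceil$.

Otherwise we may suppose that $\operatorname{Var}_f\langle w,X\rangle<\delta$ for some unit vector $w$. Put $U=\langle w,X-b_f\rangle$ and $S=\{|U|\le\delta^{1/4}\}$. Then $f(S^c)\le\sqrt\delta$. By (14), $E_gU^2\ge1/2$. With $q=g(S)$, (L5) gives
$$g(|U|>t\delta^{1/4})\le e^{-qt/2}\qquad(t>1).$$
If $q>0$, this implies $E_gU^2\le C\sqrt\delta/q^2$. Hence $q\le C\delta^{1/4}=Cd^{-5}$.

In both cases the class being searched contains a rule with error at most $Cd^{-5}$. That class is the union of at most $de^{\sqrt n}$ sets and a class of Vapnik–Chervonenkis dimension at most $Cd$. So the empirical and true errors differ uniformly by $O(n^{-1/4})=o(d^{-5})$, with probability tending to one. □

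## References

Achlioptas, D. and McSherry, F. (2005). On spectral learning of mixtures of distributions. *Proc. COLT*, 458–469.

Bizeul, P. and Klartag, B. (2025). Distances between non-symmetric convex bodies: optimal bounds up to polylog factors. arXiv:2510.20511.

Bizeul, P., Klartag, B. and Lehec, J. (2026). Presenting a proof of the Kannan–Lovász–Simonovits conjecture. arXiv:2610.05474.

Bobkov, S. and Madiman, M. (2011). The entropy per coordinate of a random vector is highly constrained under convexity conditions. *IEEE Trans. Inform. Theory* **57**, 4940–4954.

Boedihardjo, M. T. and Xie, Y. (2026). Mixture and separation of log-concave measures. arXiv:2607.17368.

Borell, C. (1974). Convex measures on locally convex spaces. *Ark. Mat.* **12**, 239–252.

Caffarelli, L. A. (2000). Monotonicity properties of optimal transportation and the FKG and related inequalities. *Comm. Math. Phys.* **214**, 547–563.

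Chen, Y. and Klartag, B. (2026). Digesting the proof of the sharp thin-shell inequality. arXiv:2607.23307.

Chen, Y. and Samworth, R. J. (2013). Smoothed log-concave maximum likelihood estimation with applications. *Statist. Sinica* **23**, 1373–1398.

Diakonikolas, I., Kane, D. M. and Stewart, A. (2017). Learning multivariate log-concave distributions. *Proc. COLT*, 711–727.

Donoho, D. L. (1988). One-sided inference about functionals of a density. *Ann. Statist.* **16**, 1390–1420.

Dunn, R., Gangrade, A., Wasserman, L. and Ramdas, A. (2025). Universal inference meets random projections: a scalable test for log-concavity. *J. Comput. Graph. Statist.* **34**. arXiv:2111.09254.

Eldan, R. (2011). A polynomial number of random points does not determine the volume of a convex body. *Discrete Comput. Geom.* **46**, 29–47.

Eldan, R. (2013). Thin shell implies spectral gap up to polylog via a stochastic localization scheme. *Geom. Funct. Anal.* **23**, 532–569.

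Eldan, R., Mikulincer, D. and Zhai, A. (2020). The CLT in high dimensions: quantitative bounds via martingale embedding. *Ann. Probab.* **48**, 2494–2524.

Fradelizi, M. (2009). Concentration inequalities for $s$-concave measures of dilations of Borel sets and applications. *Electron. J. Probab.* **14**, 2068–2090.

Hargé, G. (2004). A convex/log-concave correlation inequality for Gaussian measure and an application to abstract Wiener spaces. *Probab. Theory Related Fields* **130**, 415–440.

Hörrmann, J. and Hug, D. (2014). On the volume of the zero cell of a class of isotropic Poisson hyperplane tessellations. *Adv. in Appl. Probab.* **46**, 622–642.

Kalai, A. T., Moitra, A. and Valiant, G. (2010). Efficiently learning mixtures of two Gaussians. *Proc. STOC*, 553–562.

Kannan, R., Salmasian, H. and Vempala, S. (2008). The spectral method for general mixture models. *SIAM J. Comput.* **38**, 1141–1156.

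Klartag, B. (2023). Logarithmic bounds for isoperimetry and slices of convex sets. *Ars Inven. Anal.*, Paper 4.

Klartag, B. and Kolesnikov, A. V. (2015). Eigenvalue distribution of optimal transportation. *Anal. PDE* **8**, 33–55.

Kolesnikov, A. V. (2013). On Sobolev regularity of mass transport and transportation inequalities. *Theory Probab. Appl.* **57**, 243–264.

*Learning a distribution can be exponentially easier than learning its score* (2026). arXiv:2612.27425.

Lovász, L. and Vempala, S. (2007). The geometry of logconcave functions and sampling algorithms. *Random Structures Algorithms* **30**, 307–358.

Nazarov, F., Sodin, M. and Volberg, A. (2002). The geometric Kannan–Lovász–Simonovits lemma, dimension-free estimates for the distribution of the values of polynomials, and the distribution of the zeros of random analytic functions. *Algebra i Analiz* **14**, 214–234.

Villani, C. (2009). *Optimal Transport: Old and New.* Springer, Berlin.

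Walther, G. (2001). Multiscale maximum likelihood analysis of a semiparametric model, with applications. *Ann. Statist.* **29**, 1297–1319.

Walther, G. (2002). Detecting the presence of mixing with multiscale maximum likelihood. *J. Amer. Statist. Assoc.* **97**, 508–513.
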